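# Multiplicative bias correction for gamma kernel density estimation with a parametric start and an unknown boundary exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the gamma kernel estimator that corrects a parametric start multiplicatively $k$ times. The density is $x^{\alpha-1}e^{\phi(x)}$, with unknown $\alpha$, sufficiently smooth $\phi$ and an exponentially bounded tail. The start may depend on the sample in any way, subject to fixed bounds on its shape and smoothness. For $1/2<\alpha<k+1/2$, the mean integrated squared error contains an extra term of exact order $b^{2\alpha-1}E(\hat a-\alpha)^2$, where $b$ is the smoothing parameter and $\hat a$ is the shape of the start. With a maximum likelihood start, this term can slow the twice corrected estimator from $n^{-8/9}$ to $n^{-2/3}$. A closed-form choice of $\hat a$ removes it. Given a lower bound on $\alpha$ and a suitably shifted kernel, the resulting nonnegative estimator attains the minimax rate $n^{-4k/(4k+1)}$ for $\alpha>1/2$, and the minimax $L^1$ rate for $\alpha>0$.

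*MSC:* 62G07, 62G20

*Keywords:* Bias reduction; Boundary singularity; Gamma kernel; Minimax rate; Semiparametric density estimation

## 1. Introduction

The purpose of this paper is to make multiplicative bias correction ("MBC") rate optimal for densities on $(0,\infty)$ that behave like an unknown power at the origin. MBC rests on the factorization $f=g\cdot(f/g)$. A start $g$ is chosen first, and the ratio $r=f/g$ is then estimated by smoothing.

For a smoothing parameter $b>0$ and a constant $c\ge1$, we use the kernel
$$K_x(u)=\frac{u^{x/b+c-1}e^{-u/b}}{b^{x/b+c}\,\Gamma(x/b+c)},\qquad u>0 .$$
The case $c=1$ is the gamma kernel of Chen (2000), and the shifted version appears in Igarashi and Kakizawa (2014). Given a sample $X_1,\dots,X_n$, one MBC step replaces $g$ by
$$g(x)\,\frac1n\sum_{i=1}^n\frac{K_x(X_i)}{g(X_i)}. \tag{1}$$

Several known estimators arise from (1). One step from a fitted parametric model gives the estimator of Hjort and Glad (1995, "HG"), studied for asymmetric kernels by Hagmann and Scaillet (2007). Two steps from a constant give that of Jones et al. (1995, "JLN"). Two steps from a fitted model give that of Jones et al. (1999, "JSH").

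Hirukawa and Sakudo (2019, "HS") treat the JSH estimator with asymmetric kernels. Their Theorem 1 gives a bias of order $b^2$ and a variance of order $n^{-1}b^{-1/2}$ at interior points. It assumes a root-$n$ convergent maximum likelihood ("ML") fit and a locally smooth ratio $r$. From it they derive a mean integrated squared error ("MISE") of order $n^{-8/9}$.

Smoothness of $r$ cannot be expected at the origin. If $f(x)\asymp x^{\alpha-1}$ and the start is a gamma density of shape $a$, then $r(x)\asymp x^{\alpha-a}$, and under misspecification ML generally does not deliver $a=\alpha$. We improve the gamma kernel case of the theorem of HS in three ways, for any fixed number $k$ of steps and under the assumptions of Section 2.2.

1. We prove a pointwise expansion in mean square, with the exact variance constant. The start need not be fitted by ML, and it need not converge (Theorem 1).
2. We expand the MISE over the whole half-line and identify a boundary term governed by $\hat a-\alpha$. This yields a necessary and sufficient condition for the rate $n^{-4k/(4k+1)}$ (Theorem 2).
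3. We construct a start that meets this condition. For smooth $\phi$, the minimax rate is then attained for $\alpha>1/2$, which is the whole range in which $f$ is square integrable. In $L^1$ it is attained for $\alpha>0$ (Theorem 3). The exponent is unknown apart from a lower bound.

The closest earlier results are as follows. Igarashi and Kakizawa (2020a) showed that JLN-type correction of asymmetric kernel estimators inflates the variance by a constant factor. Igarashi and Kakizawa (2020b) obtained the rate $n^{-4k/(4k+1)}$ by other corrections, for densities that are smooth up to the boundary. Repeating multiplicative corrections is also an old idea; see Di Marzio and Taylor (2004). The uncorrected gamma kernel estimator is not minimax beyond smoothness two (Ouimet, 2026).

For densities with a pole, Bochkina and Rousseau (2017) obtained $L^1$ posterior contraction at the minimax rate up to a logarithmic factor. Their method adapts to smoothness and allows polynomial tails, which ours does not. Duval and Schmisser (2024, Example 5) use variable bandwidths on a larger class, and for $1/2<\alpha<1$ their MISE bound contains the term $n^{-(2\alpha-1)/\alpha}$. By exploiting the power form, Theorem 3 removes both this term and the logarithmic factor.

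Section 2 defines the estimator and gives its convergence properties. Section 3 deals with the choice of the start, and Section 4 concludes. The Appendix proves the approximations behind the theorems.

We write $u\wedge v=\min(u,v)$ and $u\vee v=\max(u,v)$, and $u\asymp v$ when $u/v$ is bounded away from zero and infinity. For a measure or function $\nu$, put $K\nu(x)=\int K_x\,d\nu$, a function being identified with a density. The symbols $P$ and $P_n$ denote the true and empirical distributions. The letter $C$ denotes a constant and $\Lambda$ a quantity of the form $C(\log n)^C$. Both may grow from line to line, and they depend only on $k,c$ and the constants in the assumptions. All statements concern large $n$.

## 2. The $k$-step MBC estimator

### 2.1. Definition

Fix an integer $k\ge1$ and let $\hat g$ be a start computed from the sample. Define
$$\tilde f_0=\hat g,\qquad \tilde f_{l+1}(x)=\tilde f_l(x)\,\frac1n\sum_{i=1}^n\frac{K_x(X_i)}{\tilde f_l(X_i)},\qquad 0\le l<k .$$
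Thus $\tilde f_1$ is the HG estimator and $\tilde f_2$ is the JSH estimator. All of these estimators are positive. No denominator is truncated or regularized.

### 2.2. Convergence properties

Fix $\gamma\in(0,k]$ and $A\ge1$. Let $\mathcal C$ be the set of continuous functions $\phi$ on $[0,\infty)$ that have $2k$ continuous derivatives on $(0,\infty)$ and satisfy
$$|\phi(0)|\le A,\qquad |\phi^{(j)}(x)|\le A(1+x^{\gamma-j}+x^A),\quad 1\le j\le 2k .$$

**Assumption 1.** The $X_i$ are i.i.d. with density $f(x)=x^{\alpha-1}e^{\phi(x)}$, where $\alpha>0$ and $\phi\in\mathcal C$. Moreover, $f(x)\le Ae^{-x/A}$ for $x\ge1$.

**Assumption 2.** The start $\hat g(x)=x^{\hat a-1}e^{\hat\psi(x)}$ is a measurable function of the sample with values in a fixed family $\mathcal G$. Each $g(x)=x^{a-1}e^{\psi(x)}$ in $\mathcal G$ satisfies:

(i) $a\in[\underline a,\bar a]$, where $0<\underline a\le\bar a<c+\alpha/2$;

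(ii) $\psi\in\mathcal C$ and $|\psi'|\le A$ on $[1,\infty)$.

In addition, the functions $\psi^{(2k)}$ are equicontinuous on compact subsets of $(0,\infty)$.

**Assumption 3.** For some $\tau>0$, $n^{\tau-2}\le b\le n^{-\tau}$.

If $\phi$ is smooth up to the origin, one may take $\gamma=k$. Smaller values of $\gamma$ admit terms such as the $x^\gamma$ of a Weibull density. For $k=2$, the four simulation designs of HS have $(\alpha,\gamma)=(1.5,2)$, $(1.5,1.5)$, $(1,2)$ and $(2,2)$. All of them satisfy the condition $\alpha+\gamma>k+1/2$ used below.

Assumption 2 covers gamma starts with compact parameter sets and suitably bounded shape. The bound on $\bar a$ is automatic when $c\ge\bar a$. Some such bound is needed: for a fixed start with $a>c+\alpha/2$, the variance of $\tilde f_1(x)$ is infinite when $x<(a-c-\alpha/2)b$.

We now introduce the limiting quantities. For $g\in\mathcal G$, put $\delta=\alpha-a$, $r=f/g$ and $g^\circ(x)=x^{\alpha-1}e^{\psi(x)}$, and write $\hat\delta=\alpha-\hat a$. The interior bias coefficient is
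$$B_g=f\cdot(-L)^{k-1}\Big(\frac{Lr}{r}\Big),\qquad Lw=cw'+\frac x2w'' .$$
Let $q_j$ be the $N(0,j)$ density. The variance constant is $\kappa_k=\int M^2$, where
$$M=\sum_{j=1}^k(-1)^{j-1}\binom kj q_j .$$
The boundary profile $W_\delta$ is obtained by applying the map $W\mapsto W\cdot K(1/W)$, with $b=1$, $k$ times to $W(y)=y^{-\delta}$. For $k=1$ it equals $y^{-\delta}\Gamma(y+c+\delta)/\Gamma(y+c)$. Put
$$D(\delta)=\int_0^\infty y^{2\alpha-2}\{W_\delta(y)-1\}^2dy .$$

The theorems are built on four approximations. To state them, let $N=nb^{1/2}$, $T=\log^2n$ and $a_*=\alpha\wedge\underline a$, and define the following functions of $x$:
$$z=x+b,\quad \sigma=\frac xz,\quad \ell=1-\log\sigma,\quad h=\sqrt{bz},\quad f_*=z^{\alpha-1}e^{\phi},\quad m=nhf_* .$$
Here $h$ is the local width of the kernel and $m$ is the local sample size.

**Proposition 1.** *Under Assumptions 1–3 there are nonrandom functions $\bar f_g$, $g\in\mathcal G$, with the following properties, uniformly in $g$.*

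*(a) For all $x>0$,*
$$|\bar f_g-f|\le C\ell\,\sigma^{a_*-1}f_*\,(b/z)^k\{|\delta|+(z\wedge1)^\gamma\}(1+x)^C. \tag{2}$$
*Also, $b^{-k}(\bar f_g-f)\to B_g$ uniformly on compact subsets of $(0,\infty)$. Both statements hold for $g^\circ$ as well, with $\delta=0$.*

*(b) Let $\ell$ and $\sigma$ be evaluated at $x=by$. For each fixed $y_1$, uniformly in $0<y\le y_1$,*
$$\bar f_g(by)/f(by)-W_\delta(y)=O\big\{\ell\sigma^{a_*-\alpha}(|\delta|b^{\gamma\wedge1}+b^\gamma)\big\}.$$
*Moreover, $|W_\delta(y)-1|\le C|\delta|\ell\sigma^{a_*-\alpha}(1+y)^{-k}$ for all $y>0$, and $|W_\delta-1|\ge|\delta|/C$ on some fixed interval.*

*(c) There are $\Lambda_0,\Lambda_1\to\infty$, of the form $C(\log n)^C$, for which the following holds. Put $M_x(u)=M\{(u-x)/h\}\mathbf 1\{|u-x|\le\Lambda_1h\}$ and*
$$\xi(x)=\mathbf 1\{x\ge\Lambda_0b\}\,\frac1m\sum_{i=1}^n\{M_x(X_i)-EM_x(X_i)\},\qquad \mathcal R=\tilde f_k-\bar f_{\hat g}-f\xi .$$
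*Then, for $0<x\le T$, we have $E\xi^2\le C/m$ and*
$$E\mathcal R^2\le\Lambda\,\ell^{2k}\sigma^{2a_*-2}\,\frac{f_*^2}{m}\,\min\Big(1,\frac1m+\frac bz\Big). \tag{3}$$

*(d) For $x\ge1$, $E\tilde f_k(x)^2\le Cb^{-C}e^{-x/(4A)}$.*

The first theorem describes the estimator at a point.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) For fixed $x>0$,*
$$\tilde f_k(x)-f(x)=b^kB_{\hat g}(x)+\Big\{\frac{\kappa_kf(x)}{n\sqrt{bx}}\Big\}^{1/2}S_n+R_n,\qquad ER_n^2=o\big(b^{2k}+n^{-1}b^{-1/2}\big).$$
*Here $S_n$ does not depend on the start, $ES_n=0$, $ES_n^2\to1$, and $S_n\to N(0,1)$ in distribution.*

*(ii) If $nb^\alpha$ exceeds a positive power of $n$, then for fixed $y>0$,*
$$\tilde f_k(by)/f(by)-W_{\hat\delta}(y)\to0\quad\text{in mean square.}$$

**Proof.** For fixed $x$ we have $m\sim N\sqrt x f(x)$, which exceeds a positive power of $n$. A change of variables gives $mE\xi^2\to\kappa_k$. The summands of $\sqrt m\,\xi$ are bounded by $Cm^{-1/2}$, so Lindeberg's condition holds. Parts (a) and (c) of Proposition 1 now give (i). At $x=by$ we have $m\asymp nb^\alpha$, and parts (b) and (c) give (ii). ■

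The second theorem gives the global risk.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\alpha>1/2$, $\underline a>1/2$ and $\alpha+\gamma>k+1/2$.*

*(i) If $\alpha<k+1/2$, then $D(\delta)\asymp\delta^2$ uniformly over $\mathcal G$, and*
$$\begin{aligned}E\int_0^\infty(\tilde f_k-f)^2={}&\frac{\kappa_kE(X^{-1/2})}{nb^{1/2}}+b^{2k}E\int_0^\infty B_{\hat g^\circ}^2+e^{2\phi(0)}b^{2\alpha-1}ED(\hat\delta)\\&+o\big(n^{-1}b^{-1/2}+b^{2k}+b^{2\alpha-1}E\hat\delta^2\big).\end{aligned}\tag{4}$$

*(ii) If $\alpha=k+1/2$, then (4) holds with its third term replaced by $O\{b^{2k}\log(1/b)E\hat\delta^2\}$.*

*(iii) If $\alpha>k+1/2$, then (4) holds with its third term deleted and $\hat g^\circ$ replaced by $\hat g$.*

**Proof.** The relation $D(\delta)\asymp\delta^2$ follows from Proposition 1(b). By Proposition 1(d), the region $x>T$ contributes less than any power of $1/n$. On $(0,T]$ we write $\tilde f_k-f=(\bar f_{\hat g}-f)+f\xi+\mathcal R$.

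*Step 1: the stochastic terms.* For $0<\theta<1$, the minimum in (3) is at most $m^{-\theta}+(b/z)^\theta$. Hence
$$E\mathcal R^2\le\frac\Lambda N\,\ell^{2k}\sigma^{2a_*-2}z^{\alpha-3/2}e^\phi\big\{(Nz^{\alpha-1/2}e^\phi)^{-\theta}+(b/z)^\theta\big\}.$$
The factor $\ell^{2k}\sigma^{2a_*-2}$ is bounded for $x\ge b$. Its integral over $(0,b)$ is $O(b)$ when $a_*>1/2$, and the same is true of its square root when $a_*>0$. For small $\theta$, the powers of $z$ are integrable at zero in the respective cases, and $e^\phi$ decays exponentially. Since $\Lambda(N^{-\theta}+b^\theta)\to0$,
$$\int_0^TE\mathcal R^2=o(N^{-1})\ \text{ if }a_*>\tfrac12,\qquad \int_0^T(E\mathcal R^2)^{1/2}=o(N^{-1/2})\ \text{ if }a_*>0. \tag{5}$$
Next,
$$Nf^2E\xi^2\le Cf(x)x^{-1/2}, \tag{6}$$
and the left side converges pointwise to $\kappa_kf(x)x^{-1/2}$. Dominated convergence gives the first term of (4).

*Step 2: the squared bias.* We expand $I(g)=\int_0^T(\bar f_g-f)^2$ uniformly in $g$. Let $\alpha<k+1/2$, and split the integral at $y_1b$ and $\epsilon$, where $y_1\ge1$ and $\epsilon<1$.

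By Proposition 1(b), the first piece equals
$$e^{2\phi(0)}b^{2\alpha-1}\Big[\int_0^{y_1}y^{2\alpha-2}(W_\delta-1)^2dy+o(\delta^2)+O(|\delta|b^\gamma+b^{2\gamma})\Big].$$
As $b^{2\alpha+2\gamma-1}=o(b^{2k})$, the error terms contribute $o(b^{2k}+b^{2\alpha-1}\delta^2)$. The integral differs from $D(\delta)$ by at most $C\delta^2y_1^{2\alpha-1-2k}$.

By (2), the second piece is at most
$$C\big(y_1^{2\alpha-1-2k}\,b^{2\alpha-1}\delta^2+\epsilon^{2\alpha+2\gamma-2k-1}b^{2k}\big).$$

By Proposition 1(a), the third piece is $b^{2k}\{\int_\epsilon^\infty B_g^2+o(1)\}$. The function $B_g/f$ is a polynomial in $\delta$ whose coefficients grow at most polynomially on $[\epsilon,\infty)$. Thus $B_g$ may be replaced by $B_{g^\circ}$ at a cost of $O(b^{2k}|\delta|)$, which is $o\{b^{2k}+b^{2k}\log(1/b)\delta^2\}$. Letting $b\to0$ in (2) shows that $\int_0^\epsilon B_{g^\circ}^2\le C\epsilon^{2\alpha+2\gamma-2k-1}$.

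Now let $n\to\infty$, and then $y_1\to\infty$ and $\epsilon\to0$. This gives
$$I(g)=b^{2k}\int_0^\infty B_{g^\circ}^2+e^{2\phi(0)}b^{2\alpha-1}D(\delta)+o(b^{2k}+b^{2\alpha-1}\delta^2).$$

In cases (ii) and (iii), (2) bounds the integral over $(0,\epsilon]$ by $Cb^{2k}\{\delta^2\log(1/b)+\epsilon^{2\gamma}\}$ and by $Cb^{2k}\epsilon^{2\alpha-1-2k}$, respectively. The third piece is treated as before, without replacing $B_g$ in case (iii).

*Step 3: the cross terms.* Those involving $\mathcal R$ are negligible by (5) and the Cauchy–Schwarz inequality. The term $E\int_0^T(\bar f_{\hat g}-f)f\xi$ need not vanish, because the start is random. By (6), its part outside $[\epsilon,1/\epsilon]$ is at most $\{EI(\hat g)/N\}^{1/2}$ times a factor that tends to zero with $\epsilon$.

On $[\epsilon,1/\epsilon]$ we have $\bar f_{\hat g}-f=b^k\{B_{\hat g}+o(1)\}$, and the functions $B_g$ are uniformly bounded and equicontinuous. For a fixed bounded function $B$, the integral $\int_\epsilon^{1/\epsilon}Bf\xi$ is a centered average of $n$ uniformly bounded i.i.d. variables. It is therefore $O(n^{-1/2})=o(N^{-1/2})$ in $L^2$. Approximating $\{B_g\}$ by finite nets and using (6), we obtain
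$$E\sup_g\Big|\int_\epsilon^{1/\epsilon}B_gf\xi\Big|=o(N^{-1/2}).$$
The cross term is thus $o\{EI(\hat g)+b^{2k}+1/N\}$, which completes the proof. ■

We add three remarks. First, for $k=2$ and $c=1$, $B_g=-fL(Lr/r)$ is the bias coefficient of HS. Suppose that $B_{\hat g}(x)\to B$ in probability, at any rate, and that $b\asymp n^{-2/(4k+1)}$. Theorem 1 then gives bias $b^kB+o(b^k)$ and variance asymptotic to $\kappa_kf(x)/(n\sqrt{bx})$. The uncorrected estimator has constant $\kappa_1=1/(2\sqrt\pi)$, whereas
$$\kappa_2/\kappa_1=4-4\sqrt{2/3}+1/\sqrt2\approx1.441 .$$
The variance equivalence asserted in HS therefore does not hold. This agrees with the finding of Igarashi and Kakizawa (2020a) for the JLN estimator.

Second, in case (i) of Theorem 2 with $b\asymp n^{-2/(4k+1)}$,
$$\mathrm{MISE}=O(n^{-4k/(4k+1)})\quad\text{if and only if}\quad E(\hat a-\alpha)^2=O(b^{2k+1-2\alpha}). \tag{7}$$
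If instead $\hat a\to a_0\ne\alpha$ in probability, then the MISE has exact order $n^{-1}b^{-1/2}+b^{2\alpha-1}$. Its best order is $n^{-(4\alpha-2)/(4\alpha-1)}$, which does not improve with $k$.

Third, consider the half-normal design of HS, with $k=2$, $c=1$ and a gamma start. The ML shape tends to the root $a_0$ of
$$\log a-\Gamma'(a)/\Gamma(a)=\log EX-E\log X\approx0.409,$$
so that $a_0\approx1.36$, while $\alpha=1$. Take a compact parameter set that contains the ML limit and whose shapes lie in $(1/2,3/2)$. The best MISE order under Assumption 3 is then $n^{-2/3}$, and the choice $b\asymp n^{-2/9}$ gives only $n^{-2/9}$.

The two-term MISE formula of HS does not detect this loss. Here $Lr/r$ is a polynomial plus a multiple of $1/x$, and $L(1/x)=0$, so both integrals in that formula are finite. The loss is consistent with their Table 3, where JSH has a larger error than the uncorrected estimator for this design at every sample size.

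## 3. Choice of the start

### 3.1. A shape fitted at the boundary

Condition (7) suggests fitting the shape to the observations near the origin. Put
$$\hat\alpha(s)=\frac{\sum_iX_ie^{-X_i/s}}{s\sum_ie^{-X_i/s}},\qquad \hat a=\Pi\Big\{\sum_{j=1}^k(-1)^{j-1}\binom kj\hat\alpha(jb)\Big\}, \tag{8}$$
where $\Pi$ is the projection onto $[\underline a,\bar a]$. This is a smooth analogue of the local exponent estimator of Hill (1975), combined with Richardson extrapolation. It requires no further smoothing parameter.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\hat a$ given by (8), $\underline a\le\alpha$ and $\bar a\ge\alpha\wedge(k+1/2)$. Let $b\asymp n^{-2/(4k+1)}$.*

*(i) If $\underline a>1/2$ and $\alpha+\gamma>k+1/2$, then*
$$E\int_0^\infty(\tilde f_k-f)^2=O(n^{-4k/(4k+1)}),$$
*and the third term in Theorem 2(i) and (ii) is negligible.*

*(ii) If $\alpha+\gamma>k$, then*
$$E\int_0^\infty|\tilde f_k-f|=O(n^{-2k/(4k+1)}).$$

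*Both bounds are uniform over the densities that satisfy Assumption 1 with given $\alpha,\gamma,A$. For large $A$, both rates are minimax over this class.*

**Proof.** We first show that, when $\alpha\in[\underline a,\bar a]$,
$$E\hat\delta^2\le C\{b^{2\gamma}+(nb^\alpha)^{-1}\}. \tag{9}$$
The function $e^\phi$ is bounded. On $(0,1]$, its derivative of order $\lceil\gamma\rceil$ is $O(x^{\gamma-\lceil\gamma\rceil})$ and its lower derivatives are bounded. Hence $e^{\phi(x)}$ equals a polynomial of degree less than $\gamma$ plus $O(x^\gamma)$, uniformly on $[0,\infty)$.

For $i=0,1$, let
$$\mu_i(s)=s^{-\alpha}E\{(X/s)^ie^{-X/s}\}=\int_0^\infty y^{\alpha+i-1}e^{-y}e^{\phi(sy)}dy .$$
Then $\mu_0(s)\asymp1$ as $s\to0$, and $\mu_1(s)/\mu_0(s)=\alpha+\sum_{1\le i<\gamma}c_is^i+O(s^\gamma)$ with bounded coefficients $c_i$. The weights in (8) sum to one and annihilate $s^i$ for $1\le i<k$. The population version of $\hat a$ is therefore $\alpha+O(b^\gamma)$.

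The empirical versions of the $\mu_i(jb)$ have variances at most $C/(nb^\alpha)$. The estimator $\hat a$ is a bounded function of these $2k$ averages, and it is Lipschitz in a neighborhood of fixed radius around their means. This proves (9).

Let $\nu=2$ in case (i) and $\nu=1$ in case (ii). By (5), (6) and Proposition 1(d), the stochastic terms and the tail contribute $O(N^{-\nu/2})$ to $E\int|\tilde f_k-f|^\nu$. By (2),
$$\int_0^T|\bar f_g-f|^\nu\le Cb^{\nu k}+C|\delta|^\nu b^{\nu(\alpha-1)+1}\log(1/b).$$
The last term can be dropped when $\nu(\alpha-1-k)+1>0$. Otherwise $\alpha\le k+1/2$, so (9) applies, and it gives
$$b^{2\alpha-1}E\hat\delta^2\le C\big(b^{2\alpha+2\gamma-1}+N^{-1}b^{\alpha-1/2}\big),\qquad b^\alpha E|\hat\delta|\le C\big(b^{\alpha+\gamma}+N^{-1/2}b^{\alpha/2+1/4}\big).$$
In the respective cases, these bounds are smaller than $b^{\nu k}+N^{-\nu/2}$ by a positive power of $b$. The upper bounds follow, with constants that depend on $f$ only through $\alpha,\gamma,A$.

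The lower bounds are classical (Bretagnolle and Huber, 1979). Take a smooth nonzero function $w$ supported in $(0,1)$ with integral zero, and an integer $s\asymp n^{1/(4k+1)}$. Add $s^{-2k}\sum_{i=0}^{s-1}\pm w\{s(x-1)-i\}$ to a gamma density of shape $\alpha$. For large $A$, all the resulting densities satisfy Assumption 1. Changing one sign changes the density by $O(1/n)$ in squared Hellinger distance. Assouad's lemma (Tsybakov, 2009, Section 2.7) then bounds the minimax risk below by a multiple of $s^{-2k\nu}$. ■

### 3.2. Guidance for practitioners

The results are asymptotic, and no simulations are reported here. They suggest the following.

1. Take the shape of the start from (8). The other parameters may be fitted by any method within the bounds of Assumption 2. In the half-normal example, if the shape range contains $1$, this change alone improves the best MISE order from $n^{-2/3}$ to $n^{-8/9}$.
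2. If no upper bound on $\alpha$ is known, take $c=\bar a=k+1/2$. The conditions on $c$ and $\bar a$ then hold for every $\alpha\ge\underline a$.
3. Base pointwise standard errors on $\kappa_k$ rather than $\kappa_1$.

## 4. Conclusion

Under Assumptions 1–3 and the conditions of Theorem 2, the MISE of the $k$-step MBC estimator has a third component whenever $\alpha<k+1/2$. This component is determined by the error in the shape of the start. Fitting the shape at the boundary makes it negligible and gives the minimax rate, including for unbounded densities.

The analysis is confined to gamma kernels and to a given order $k$. At boundary points, it bounds the stochastic error only up to logarithmic factors. The other kernels considered by HS, and adaptation to unknown smoothness, are not treated.

## Appendix. Proof of Proposition 1

Put $t=t(u,x)=|u-x|/h(x)$, $d=|\sqrt u-\sqrt x|$ and $\beta=c-\bar a>-\alpha/2$. Let $\Delta$ be the smallest interval containing $0$, $\alpha-\bar a$ and $\alpha-\underline a$. Then $\Delta\subset(-c,\infty)$, and we fix $\delta_0\in(-c,\min\Delta)$. The letter $\eta$ denotes a small positive constant.

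### A.1. Two lemmas on the kernel

Let $G_s$ be a standard gamma variable of shape $s$. Let $V_1,V_2,\dots$ be independent of it and of each other, each being the product of independent standard uniform and standard exponential variables. Put
$$Y_j=b(G_{x/b+c}+V_1+\dots+V_j).$$
Then $Y_0$ has density $K_x$, and
$$E(Y_j-x)=b(c+j/2),\qquad E(Y_j-x)^2=bx+O(b^2).$$

**Lemma A1.**

*(i) $K_x(u)\le Ch^{-1}\sigma(u)^{c-1+1\wedge(x/b)}e^{-d^2/(2b)}$, and $d^2/b\ge(t-1)/2$.*

*(ii) For fixed $j$ and $s<c+j$, there is $\eta>0$ such that $\sup_{x,b}E\{\sigma(Y_j)^{-s}e^{\eta t(Y_j,x)}\}<\infty$.*

*(iii) Let $\rho$ have $j$ continuous derivatives. Suppose that each $\rho^{(i)}$, $i\le j$, is $O(u^{\delta_0-i})$ at zero and grows at most polynomially. Then $(K\rho)^{(j)}(x)=E\rho^{(j)}(Y_j)$.*

**Proof.** By scaling, take $b=1$.

(i) With $y=x+c-1$, Stirling's formula gives
$$K_x(u)\asymp h^{-1}\exp[-\{u-y-y\log(u/y)\}].$$
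The expression in braces lies between $(\sqrt u-\sqrt y)^2$ and $(u-y)^2/u$, and $(\sqrt u-\sqrt y)^2\ge d^2/2-C$. This settles the case $u\ge1$. For $u\le1$, use $K_x(u)\le u^{c-1+1\wedge x}/\Gamma(x+c)$ and $1/\Gamma(x+c)\le Ce^{-x}$. Finally, $|u-x|\le d^2+2d\sqrt x$ gives $t\le2d^2+1$.

(ii) The Laplace transform of $V_1$ at $v$ is $\log(1+v)/v$. That of $Y_j$ is therefore at most $(1+v)^{-c}\{\log(1+v)/v\}^j$, so $EY_j^{-s}\le C$ for $0<s<c+j$. The gamma moment generating function gives $Ee^{t(Y_j,x)/2}\le C$. Now apply Hölder's inequality.

(iii) This is the generator formula for the gamma process. Comparing Laplace transforms shows that $\partial_s\Pr(G_s>u)$ is the density of $G_s+V_1$ at $u$. Put $w=\rho^{(j-1)}$ and $S=V_1+\dots+V_{j-1}$. For $c\le s<s'$, couple the variables so that $G_s\le G_{s'}$. Fubini's theorem, justified by (ii), gives
$$Ew(G_{s'}+S)-Ew(G_s+S)=\int_s^{s'}Ew'(G_v+S+V_j)\,dv .$$
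The integrand is continuous in $v$, and the claim follows by induction on $j$. ■

The next lemma controls the random denominators. It adapts a covering argument from distribution-free kernel regression (Devroye and Wagner, 1980).

**Lemma A2.** *For any nonzero finite measure $\nu$ on $(0,\infty)$, define $d\nu'=d\nu/K\nu$. Then*
$$K\nu'(x)\le C\ell(x),\qquad \int_{t(u,x)\ge s}K_x(u)\,d\nu'(u)\le Ce^{-s/5}\quad(s\ge1).$$

**Proof.** Take $b=1$. For $u,v\in I_j=(j^2,(j+1)^2]$ with $j\ge1$, the Stirling estimate above gives $K_u(v)\ge1/(Cj)$. Hence $K\nu\ge\nu(I_j)/(Cj)$ on $I_j$, and so $\nu'(I_j)\le Cj$. Summing the bound of Lemma A1(i) over $j$ proves both claims for the part $u>1$.

For $u,v\in I_i'=(e^{1-2^{i+1}},e^{1-2^i}]$ with $i\ge0$, we have $v^u\ge1/C$ and thus $K_u(v)\ge v^{c-1}/C$. Hence $\int_{I_i'}u^{c-1}d\nu'\le C$, and
$$\int_0^1u^{c-1+1\wedge x}d\nu'\le C\sum_{i\ge0}e^{(1\wedge x)(1-2^i)}\le C\ell(x).$$
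Lemma A1(i) now gives the first claim. For the second, note that a point $u\le1$ can satisfy $t\ge1$ only if $x>1$, and then $\ell(x)\le2$. ■

### A.2. Proof of parts (a) and (b)

Fix a smooth function $\varpi$ with $\varpi(y)=y$ on $[0,2]$ and $2\le\varpi(y)\le y$ beyond, which is constant on $[3,\infty)$. For $\delta\in\Delta$, define
$$\chi(x)=(\phi-\psi)\{T\varpi(x/T)\},\qquad \rho_0=x^\delta e^\chi,\qquad \rho_{l+1}=\rho_l/K\rho_l,\qquad \bar f_g=f/\rho_k .$$
Thus $\rho_0=f/g$ on $(0,2T]$. Put $p=1+x\wedge T$ and $\omega_j=|\delta|+(z\wedge1)^{\gamma\wedge j}$. Then $\omega_{j+1}\le\omega_j$ and $\omega_i\omega_j\le C\omega_{i+j}$.

Call a positive function $w$ *tame* if, for every $\eta>0$ and all large $n$,
$$|\log w(u)-\log w(x)|\le C_\eta+\eta\,t(u,x)\quad\text{for all }u,x>0,$$
uniformly in $\delta$ and $\psi$. Products and powers of tame functions are tame. We have
$$z(u)/z(x)\le1+t,\qquad z(x)/z(u)\le2+4t^2. \tag{10}$$
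For the second bound, note that $z(u)<z(x)/2$ forces $4t^2>z(x)/b$. Hence $z$, $p$ and $\omega_j$ are tame. The function $e^\chi$ is also tame, because
$$|\chi(u)-\chi(x)|\le C+\Lambda|\log(u\vee1)-\log(x\vee1)|\le C+\Lambda\sqrt{2b}\,t .$$

*Size.* Put $w_0=z^\delta e^\chi$, and $w_l=1$ for $l\ge1$. We claim that
$$\rho_l\asymp\sigma^\delta w_l,\qquad K\rho_l\asymp w_l. \tag{11}$$
The first relation is an identity for $l=0$. Given the first relation, Lemma A1(ii) and tameness give $K\rho_l\le Cw_l$. Jensen's inequality gives $K\rho_l\ge\exp E\log\rho_l(Y_0)\ge w_l/C$. The first relation for $l+1$ follows.

*Derivatives.* We claim that, for $0\le l\le k$ and $0\le j\le2(k-l)$ with $l+j\ge1$,
$$|x^j(\log\rho_l)^{(j)}|\le C(b/z)^l\,\omega_{l+j}\,p^C\,\ell^{\mathbf 1\{j=0\}}. \tag{12}$$
For $l=0$ this follows from the definition of $\mathcal C$. Assume it for some $l<k$, and write $\rho=\rho_l$ and $\Omega_i=(b/z)^l\omega_{l+i}p^C$. Faà di Bruno's formula gives
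$$|(\rho^{\pm1})^{(i)}|\le C\rho^{\pm1}x^{-i}\Omega_i,\qquad 1\le i\le2(k-l).$$
In particular, $|\rho^{(i)}|$ is at most $C\sigma^{\delta-i}$ times the tame function $w_lz^{-i}\Omega_i$.

Let $j\le2(k-l-1)$, and suppose first that $x\ge b$. By Lemma A1(iii), the function $\Psi=K\rho-\rho$ satisfies
$$\Psi^{(j)}(x)=b(c+j/2)\rho^{(j+1)}(x)+E\int_x^{Y_j}(Y_j-u)\rho^{(j+2)}(u)\,du. \tag{13}$$
For every $Y>0$,
$$\int_x^Y(Y-u)\sigma(u)^{\delta-j-2}du\le C(Y-x)^2\sigma(Y)^{\delta_0-j}.$$
If $Y\ge x/2$, this holds because $\sigma\ge1/3$ on the range of integration. If $Y<x/2$, use $|Y-u|\le u$, $\sigma(u)^{\delta_0-j}\le\sigma(Y)^{\delta_0-j}$ and $\int_0^xu\,\sigma(u)^{\delta-\delta_0-2}du\le Cx^2$.

Tameness and Lemma A1(ii) now bound the last term of (13) by $Ch^2w_lz^{-j-2}\Omega_{j+2}$. Therefore $|\Psi^{(j)}|\le C\rho x^{-j}(b/z)\Omega_{j+1}$, and Leibniz's rule gives
$$|x^j(\Psi/\rho)^{(j)}|\le C(b/z)^{l+1}\omega_{l+1+j}\,p^C .$$
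We have $\log\rho_{l+1}=-\log(1+\Psi/\rho)$, and $1+\Psi/\rho\asymp1$ by (11). This proves (12) for $l+1$ when $x\ge b$.

For $x\le b$ and $1\le i\le2(k-l)$, Lemma A1 gives $|(K\rho)^{(i)}|\le Cw_lb^{-i}\omega_{l+i}(b)$. Hence $|(\log K\rho)^{(i)}|\le Cb^{-i}\omega_{l+i}(b)$, and so
$$|(\log\rho_{l+1})^{(j+1)}(u)|\le Cu^{-j-1}\omega_{l+1+j}(b),\qquad u\le b .$$
Integrating from $b$ down to $x$ completes the proof of (12). Inequality (2) follows from (11), (12) and $|1/\rho_k-1|\le(1\vee\rho_k^{-1})|\log\rho_k|$.

*Interior limit.* Put $s_1=-Lr/r$ and $s_{l+1}=-Ls_l$. We show by induction that, for $l\ge1$ and $j\le2(k-l)$,
$$b^{-l}(\rho_l-1)^{(j)}\to s_l^{(j)},$$
uniformly in $\delta,\psi$ and on compact subsets of $(0,\infty)$. The limits are equicontinuous there, and so are the derivatives of $\rho_0=r$ up to order $2k$.

In (13), the event $|Y_j-x|>\epsilon$ contributes less than any power of $b$, by Lemma A1(ii). On its complement, replace $\rho^{(j+2)}(u)$ by $\rho^{(j+2)}(x)$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
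$$\Psi^{(j)}=b(c+j/2)\rho^{(j+1)}+\tfrac12bx\rho^{(j+2)}+o(b^{l+1})=b(L\rho)^{(j)}+o(b^{l+1}).$$
This holds for $l=0$, and for $l\ge1$ under the induction hypothesis. Since $\rho_{l+1}=(1+\Psi/\rho)^{-1}$, the claim for $l+1$ follows. As $B_g=-fs_k$, part (a) is proved.

*Boundary limit.* Run the same recursion from $(x/b)^\delta\exp[\theta\{\chi-\chi(0)\}]$, where $\theta\in[0,1]$, and let $F_l(\delta,\theta)$ be the logarithm of the $l$th iterate. The bounds (11) and (12) hold uniformly in $\theta$, after the corresponding change in $w_0$. By scaling, at $x=by$,
$$F_k(\delta,1)=\log\rho_k(by),\qquad F_k(\delta,0)=-\log W_\delta(y),\qquad F_k(0,0)=0 .$$

Let $E^*$ denote expectation under the density proportional to $K_xe^{F_l}$. Differentiating $F_{l+1}=F_l-\log Ke^{F_l}$ gives $\partial F_{l+1}=\partial F_l-E^*\partial F_l$ for either parameter, and
$$\partial_\delta\partial_\theta F_{l+1}=\partial_\delta\partial_\theta F_l-E^*\partial_\delta\partial_\theta F_l-\mathrm{Cov}^*(\partial_\delta F_l,\partial_\theta F_l).$$
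By (11) and Lemma A1(ii), $E^*\{\ell\,(z/b)^C\}\le C\{z(x)/b\}^C$. Also, $|\chi-\chi(0)|\le Cb^{\gamma\wedge1}(z/b)^C$. Induction on $l$ therefore justifies the differentiations and yields
$$|\partial_\delta F_l-\log(x/b)|\le C(z/b)^C,\qquad |\partial_\theta F_l|+|\partial_\delta\partial_\theta F_l|\le Cb^{\gamma\wedge1}(z/b)^C. \tag{14}$$

For $y\le y_1$, it follows that
$$F_k(\delta,1)-F_k(\delta,0)=F_k(0,1)+O(|\delta|b^{\gamma\wedge1}),$$
and $F_k(0,1)=O(b^\gamma\ell)$ by (12). Together with (11), this proves the first claim of (b).

Next take $\theta=0$ and $x=by$ in (11) and (12), and let $b\to0$. This gives $W_\delta\asymp\sigma^{-\delta}$ and $|\log W_\delta(y)|\le C|\delta|\ell(1+y)^{-k}$, which prove the second claim.

Finally, (14) gives $|\log W_\delta(y)+\delta\log y|\le C|\delta|$ for $y\le1$. For a small fixed $y_0$ we thus have $|\delta|\le|\log W_\delta|\le C$ on $[y_0,2y_0]$. This proves the third claim. ■

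### A.3. Proof of part (c)

Fix $x\le T$. The quantities $h$ and $m$ refer to this point unless an argument is shown. All the pathwise bounds below hold simultaneously for every $g\in\mathcal G$, which is why the start may depend on the sample.

*Step 1: windows.* We have $|\log m|\le\Lambda$ uniformly in $x\le T$. Choose $R$ to be a power of $\log n$ so large that
$$\epsilon_n:=\exp(-R^{1/3})\le(m/n)\wedge(1/m).$$
For $0\le l\le k$, put $J_l=\{u>0:t(u,x)\le(k+1-l)R\}$. Let $J=J_0$ and $\Lambda_1=(k+1)R$. Then $J\subset(0,2T]$, and (10) gives
$$t(u,v)\ge\sqrt{R/(k+2)}\qquad\text{for }v\in J_{l+1},\ u\notin J_l. \tag{15}$$
Each of $z$, $f_*$ and $w_l$ varies over $J$ by a factor of at most $\Lambda$.

Put $U(u)=(P_n-P)(J\cap(0,u])$, and define $Z=Z_1+Z_2$ by
$$Z_1=\frac nm\Big\{\sum_u\sigma(u)^\beta|U(u)|+\frac1h\int_J\sigma^{\beta-1}|U|\,du\Big\},\qquad Z_2=\epsilon_n\Big(1+\int\sigma^\beta dP_n\Big).$$
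The sum runs over the positive endpoints of the intervals $J_l$. Integration by parts shows that every continuously differentiable $H$, random or not, satisfies
$$|H|+h\sigma|H'|\le\frac nm\sigma^\beta\ \text{ on }J_l\quad\Longrightarrow\quad\Big|\int_{J_l}H\,d(P_n-P)\Big|\le Z_1. \tag{16}$$
There is no boundary term at zero, because $U(u)=O(u^\alpha)$ there and $\alpha+\beta>0$.

For $u\in J$ we have $P(J\cap(0,u])\le\Lambda(m/n)\sigma(u)^\alpha$. Minkowski's inequality and $\beta+\alpha/2>0$ then give
$$(EZ_1^2)^{1/2}\le\Lambda m^{-1/2},\qquad (EZ_2^2)^{1/2}\le C\epsilon_n. \tag{17}$$
If $m\ge1$ and $\sigma\ge1/2$ on $J$, the fourth moment of the binomial distribution also gives $EZ_1^4\le\Lambda m^{-2}$.

*Step 2: a first-order bound.* Put
$$d\nu_l=dP_n/\tilde f_l,\qquad 1+e_l=\tilde f_l\rho_l/f,\qquad Q_l=K\nu_l/K\rho_l .$$
Then $e_0=0$ on $J$, $1+e_{l+1}=(1+e_l)Q_l$, and $d\nu_{l+1}=d\nu_l/K\nu_l$. For a given $l<k$ and $u,v\in J$, define
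$$H_v(u)=\frac{K_v(u)\rho_l(u)}{f(u)K\rho_l(v)} .$$
Lemma A1(i) and (11) give $H_v\le\Lambda(n/m)\sigma^{c-a}\le\Lambda(n/m)\sigma^\beta$. By (12),
$$|(\log H_v)'(u)|\le\frac{|u-v|}{bu}+\frac\Lambda u\le\frac{\Lambda}{h\sigma(u)} .$$
Thus (16) applies to $H_v/\Lambda$.

For $v\in J_{l+1}$, we claim that
$$Q_l(v)=\int_{J_l}\frac{H_v}{1+e_l}\,dP_n+O(Z_2),\qquad \int_{J_l}H_v\,dP=1+O(\epsilon_n). \tag{18}$$
The second relation follows from (11), (15) and Lemma A1(ii). For $l\ge1$, the first follows from (11), (15) and Lemma A2.

For $l=0$, put $g_*=z^{a-1}e^\psi$, so that $K\rho_0(v)\asymp f_*(v)/g_*(v)$. Since $|\psi(u)-\psi(v)|\le C+A|u-v|$ and $h(v)\to0$, (10) gives $g_*(v)/g_*(u)\le Ce^{t(u,v)/20}$. Therefore, for all $u>0$,
$$\frac{K_v(u)}{g(u)K\rho_0(v)}\le\Lambda\frac nm\sigma(u)^\beta e^{-t(u,v)/5}.$$
For $u\notin J$, the right side is at most $\epsilon_n\sigma(u)^\beta$ by (15). This proves (18).

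By (16) and (18), $\int_{J_l}H_v\,dP_n=1+O(\Lambda Z)$. In particular, $|e_1(x)|\le\Lambda Z$ always holds. Let $\Lambda_2$ be a sufficiently large power of $\log n$. On the event $Z\le1/\Lambda_2$, induction in (18) gives
$$\sup_{J_l}|e_l|\le\Lambda Z\le1/2,\qquad l\le k .$$
On the complementary event, Lemma A2 and (11) give $Q_l(x)\le C\ell$ for $l\ge1$. Hence $0\le1+e_k(x)\le C\ell^{k-1}(1+\Lambda Z)$. In both cases,
$$|e_k(x)|\le\Lambda\ell^{k-1}Z. \tag{19}$$

*Step 3: linearization.* Let $x\ge\Lambda_0b$ and $\lambda=(b/z)^{1/2}$. Here $\Lambda_0$ is a power of $\log n$ so large that $J\subset[x/2,2x]$, $\sigma\ge1/2$ on $J$, and the relative errors in (20) are at most $1/2$.

For $u,v\in J$, direct differentiation and Stirling's formula give
$$h\,\partial_u\log K_v(u)=-(u-v)/h+O(\Lambda\lambda),\qquad hK_v(v)=q_1(0)\{1+O(\Lambda\lambda)\}.$$
Also, $\rho_l(u)/K\rho_l(v)=\rho_{l+1}(v)\rho_l(u)/\rho_l(v)$. Using (12), we obtain
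$$\begin{gathered}H_v(u)=\frac nm\,q_1\Big(\frac{u-v}h\Big)\{1+O(\Lambda\lambda)\},\qquad f(u)=\frac m{nh}\{1+O(\Lambda\lambda)\},\\ h(\log H_v)'(u)=-\frac{u-v}h+O(\Lambda\lambda).\end{gathered}\tag{20}$$

For $v\in\mathbb R$, define
$$\zeta_j(v)=\frac nm\int_Jq_j\Big(\frac{u-v}h\Big)\,d(P_n-P)(u).$$
By (16), $|\zeta_j|+h|\zeta_j'|\le CZ_1$ on $\mathbb R$. Let $\Phi$ denote convolution with the $N(0,h^2)$ density, so that $\Phi\zeta_j=\zeta_{j+1}$. Put $\xi_0=0$ and $\xi_{l+1}=\xi_l+\zeta_1-\Phi\xi_l$. Then
$$\xi_k=\sum_{j=1}^k(-1)^{j-1}\binom kj\zeta_j,$$
so $\xi_k(x)=\xi(x)$. By (20), $E\xi(x)^2\le C/m$.

Let $Z'=Z^2+\lambda Z+Z_2$. We show by induction that, on the event $Z\le1/\Lambda_2$, $e_l=\xi_l+O(\Lambda Z')$ on $J_l$. This is trivial for $l=0$. For $v\in J_{l+1}$, relations (15), (16), (18) and (20) give
$$\begin{gathered}\int_{J_l}H_v\,dP_n=1+\zeta_1(v)+O(\Lambda Z'),\\ \int_{J_l}H_v\xi_l\,dP=\Phi\xi_l(v)+O(\Lambda Z'),\\ \int_{J_l}H_v\xi_l\,d(P_n-P)=O(\Lambda Z^2).\end{gathered}$$
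Substituting $1/(1+e_l)=1-\xi_l+O(\Lambda Z')$ in (18) yields $Q_l=1+\zeta_1-\Phi\xi_l+O(\Lambda Z')$. Since $e_{l+1}=e_l+Q_l-1+O(\Lambda Z^2)$, the induction is complete.

On the event $Z>1/\Lambda_2$, (19) gives $|e_k(x)-\xi(x)|\le\Lambda(Z\wedge Z^2)$. As $Z\wedge Z^2\le4Z_1^2+2Z_2$, in both cases
$$|e_k(x)-\xi(x)|\le\Lambda(Z_1^2+\lambda Z_1+Z_2). \tag{21}$$

*Step 4: conclusion.* If $x\ge\Lambda_0b$ and $m\ge1$, use (21) with the moment bounds of Step 1. Otherwise $\min(1,1/m+b/z)\ge1/\Lambda$, and we use (17) and (19). In either case,
$$E\{e_k(x)-\xi(x)\}^2\le\Lambda\ell^{2k}m^{-1}\min(1,1/m+b/z).$$
Now $\mathcal R=\bar f_{\hat g}(e_k-\xi)+(\bar f_{\hat g}-f)\xi$. By (11), $\bar f_g\le C\sigma^{a_*-1}f_*$. By (2), $|\bar f_g-f|\le\Lambda f_*b/z$ for $\Lambda_0b\le x\le T$. This proves (3). ■

### A.4. Proof of part (d)

For $x\ge1$, Lemma A2 gives $\tilde f_k(x)\le C\tilde f_1(x)$. Assumption 2 and Lemma A1(i) give, uniformly in $g$,
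$$\{g(x)K_x(u)/g(u)\}^2\le Cb^{-C}\sigma(u)^{2\beta}\exp(C|x-u|-d^2/b).$$
For every $\epsilon>0$ we have $|x-u|\le\epsilon x+(1+1/\epsilon)d^2$. The exponent is therefore at most $u/(2A)-x/(4A)$ when $b$ is small. By Jensen's inequality,
$$E\tilde f_1(x)^2\le Cb^{-C}e^{-x/(4A)}E\{\sigma(X)^{2\beta}e^{X/(2A)}\}.$$
The last expectation is bounded, by Assumption 1 and $2\beta+\alpha>0$. ■
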